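# Irredundant Control Inputs and Spanning Trees for Bilinear Systems on Compact Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilinear system on $\mathrm{SO}(n)$ governed by standard basis matrices is controllable exactly when an associated graph is connected, so its minimal controllable subsystems are spanning trees. In this paper, we ask how many inputs a controllable driftless system can have, none of them dispensable, when its vector fields are arbitrary right-invariant ones. On $\mathrm{SO}(n)$ with $n\ge5$ the answer is still $n-1$. Moreover, every extremal system is a spanning tree, up to scaling, an automorphism of $\mathfrak{so}(n)$, and linear mixing of pendant edges at a common vertex. The answer is $n$ on $\mathrm{SU}(n)$, $n\ge2$, and $n+1$ on $\mathrm{Sp}(n)$, $n\ge3$, except that both increase by one for $n=4$. On every compact connected Lie group it is at most twice the rank. As an application, we prove a converse to the graph criterion. If connectivity in a simple graph characterizes the generating subsets of a basis of a compact simple Lie algebra, then the algebra is $\mathfrak{so}(n)$, and for $n\ge5$ the basis is the standard one up to scaling and an automorphism.

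**Key words.** Bilinear systems, compact Lie algebras, irredundant generating sets, spanning trees, triality

## 1. Introduction

Bilinear systems on compact Lie groups describe rotating bodies, spin dynamics, and finite-level quantum devices. Since the work of Brockett and of Jurdjevic and Sussmann [4, 10], their controllability has been understood through the Lie algebra rank condition (LARC), which turns the selection of control inputs into a problem about generators of a Lie algebra. Two well-chosen generators suffice for any semisimple Lie algebra [11]. In practice, however, the available vector fields are given, and one can only decide which of them to keep.

For the standard basis of $\mathfrak{so}(n)$, this selection problem has a combinatorial solution. Zhang and Li [15] expressed controllability through permutations. Cheng, Zhang, and Li [7] showed that it is equivalent to connectivity of a graph (see also [13]), and that the minimal controllable sets are the spanning trees, each with $n-1$ elements. They also gave a two-input controllable system on $\mathrm{SO}(n)$, and a basis of $\mathfrak{so}(4)$ from which four inputs are needed. These examples might suggest that trees and the number $n-1$ are artifacts of the standard basis.

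In this paper, we show that both are intrinsic once $n\ge5$. Let $m(\mathfrak g)$ be the largest size of a generating set of $\mathfrak g$ from which no element can be removed. We prove that $m(\mathfrak{so}(n))=n-1$ for $n\ge5$. From any set attaining this bound, we then recover an orthonormal frame and a tree, after applying a triality automorphism if necessary when $n=8$.

Moreover, we compute $m(\mathfrak g)$ for every compact Lie algebra without exceptional ideals, and prove $m(\mathfrak g)\le2\operatorname{rank}\mathfrak g$ for every compact Lie algebra. These results also determine the scope of the graph-theoretic method. Its extension in [7, §4.2] assumes bases whose generating subsets are recognized by graph connectivity. We classify such bases for compact simple Lie algebras and simple graphs.

The best earlier bounds we know come from the lengths of subgroup chains, computed by Burness, Liebeck, and Shalev [5]. They give $n+\lfloor n/4\rfloor-1$, $2n-2$, and $3n-1$ for $\mathfrak{so}(n)$, $\mathfrak{su}(n)$, and $\mathfrak{sp}(n)$, and less than three times the rank in general. Our theorem on $\mathfrak{so}(n)$ is modeled on Whiston's bound $n-1$ for the symmetric group $S_n$ [14] and on the description of the extremal sets by Cameron and Cara [6]. Irredundant generators of associative matrix algebras were studied by Laffey [12] and by Blumenthal and First [2]. The associative bound $n$ for Hermitian generators, which reappears as one step of our proof for $\mathfrak{su}(n)$, is to our knowledge due to Laffey. Cohen and Vigdorovich [8] obtained polynomial bounds for topological generators of compact groups. Their invariant differs from ours already for $\mathrm{SO}(3)$.

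The paper proceeds as follows. Section 2 contains preliminaries. Section 3 treats systems on $\mathrm{SO}(n)$. Section 4 treats the other compact groups and the converse to the graph criterion. The representation-theoretic estimates are proved in the appendix.

## 2. Preliminaries

In this section, we formulate the problem algebraically and collect three lemmas on compact Lie algebras.

### 2.1. The Rank Condition and Irredundant Inputs

We consider the system
$$\dot X(t)=\Bigl(\sum_{i=1}^k u_i(t)B_i\Bigr)X(t),\qquad X(0)=I,\tag{2.1}$$
on a compact connected Lie group with Lie algebra $\mathfrak g$. The controls are real and piecewise constant, and $\Gamma=\{B_1,\dots,B_k\}\subset\mathfrak g$. We write $\mathrm{Lie}(\Gamma)$ for the subalgebra generated by $\Gamma$.

**Theorem 2.1** (LARC [4, 10]). *The system (2.1) is controllable if and only if $\mathrm{Lie}(\Gamma)=\mathfrak g$.*

**Definition 2.2.** For $x\in\Gamma$, put $\mathfrak h_x=\mathrm{Lie}(\Gamma\setminus\{x\})$. The set $\Gamma$ is *irredundant* if $x\notin\mathfrak h_x$ for every $x\in\Gamma$. The largest size of an irredundant generating set of $\mathfrak g$ is denoted by $m(\mathfrak g)$.

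Thus every generating set has a generating subset with at most $m(\mathfrak g)$ elements, and no smaller number has this property. Subsets of irredundant sets are irredundant, so an irredundant $\Gamma$ satisfies
$$|\Gamma|\le m(\mathfrak h_x)+1\qquad(x\in\Gamma).\tag{2.2}$$

### 2.2. Basics of Compact Lie Algebras

Every subalgebra of a compact Lie algebra is compact, and is the direct sum of its center and its simple ideals. The first lemma is the usual Goursat argument; compare [8, Lemma 3.2] for groups.

**Lemma 2.3.** *Let $\Gamma$ generate a direct sum of ideals $\mathfrak h=\mathfrak q\oplus\mathfrak s$, where $\mathfrak s$ is simple or one-dimensional. Let $A,B\subseteq\Gamma$ project to generating sets of $\mathfrak q$ and $\mathfrak s$, respectively. Then $\mathfrak h$ is generated by $A\cup B$, or by $A\cup\{x\}$ for some $x\in\Gamma$. Consequently, $m$ is additive on direct sums of compact Lie algebras.*

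*Proof.* If $\dim\mathfrak s=1$, then $\mathrm{Lie}(A)$ has codimension at most one, and one more element suffices. Let $\mathfrak s$ be simple. A subalgebra projecting onto both summands meets $\mathfrak s$ in an ideal. It therefore equals $\mathfrak h$ or projects isomorphically onto $\mathfrak q$. If $\mathrm{Lie}(A\cup B)$ is of the second kind, it equals $\mathrm{Lie}(A)$ and is maximal, so again one more element suffices.

This gives $m(\mathfrak h)\le m(\mathfrak q)+m(\mathfrak s)$. For the reverse inequality, take the union of irredundant generating sets of the summands. ∎

**Lemma 2.4.** *Let $\Gamma$ be an irredundant generating set of a compact simple algebra $\mathfrak g$. Suppose that $\mathfrak h_x=\mathfrak s\oplus\mathfrak t$ is a direct sum of ideals, with $\mathfrak s$ simple and $\dim\mathfrak t<\dim\mathfrak s$. If the orthogonal complement $\mathfrak p$ of $\mathfrak h_x$ is a nontrivial irreducible real $\mathfrak s$-module, then $|\Gamma|\le m(\mathfrak s)+1$.*

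*Proof.* Choose $A\subseteq\Gamma\setminus\{x\}$, with $|A|\le m(\mathfrak s)$, whose projection generates $\mathfrak s$. The ideal $\mathrm{Lie}(A)\cap\mathfrak s$ of $\mathfrak s$ is nonzero by dimension, so $\mathfrak s\subseteq\mathrm{Lie}(A)$. The $\mathfrak s$-module $\mathrm{Lie}(A\cup\{x\})/\mathfrak s\subseteq\mathfrak t\oplus\mathfrak p$ is not contained in the trivial module $\mathfrak t$, so it contains $\mathfrak p$. The subalgebra generated by $\mathfrak p$ is normalized by $\mathfrak h_x$ and $\mathfrak p$, and hence equals $\mathfrak g$. Therefore $\Gamma=A\cup\{x\}$. ∎

To state the values of $m$ uniformly, let $f(n)=n$ for $n\ne4$ and $f(4)=5$. A direct check gives
$$f(a)+f(a')\le f(aa')-1\qquad(a,a'\ge2).\tag{2.3}$$
Define a function $b$, additive on direct sums, by the following table.

| $\mathfrak g$ | $\mathbb R$ | $\mathfrak{so}(n)$, $n\ge2$ | $\mathfrak{su}(n)$, $n\ge2$ | $\mathfrak{sp}(n)$, $n\ge3$ | exceptional |
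|---|---|---|---|---|---|
| $b(\mathfrak g)$ | $1$ | $f(n)-1$ | $f(n)$ | $f(n)+1$ | $2\operatorname{rank}\mathfrak g$ |

Here $\mathfrak{sp}(n)$ consists of the skew-Hermitian matrices acting on $\mathbb H^n$. The table respects the low-dimensional isomorphisms, which give $b(\mathfrak{sp}(1))=2$ and $b(\mathfrak{sp}(2))=4$. We always have $b(\mathfrak g)\le2\operatorname{rank}\mathfrak g$. Equality holds exactly for direct sums of algebras $\mathfrak{so}(2k+1)$ and exceptional algebras.

A subset of $\mathfrak{so}(n)$, $\mathfrak{su}(n)$, or $\mathfrak{sp}(n)$ is *irreducible* if it preserves no proper nonzero subspace of $\mathbb F^n$, where $\mathbb F=\mathbb R$, $\mathbb C$, or $\mathbb H$, respectively.

**Lemma 2.5.** *Let $\mathfrak h$ be a proper irreducible subalgebra of $\mathfrak g$. Up to conjugation, the following hold.*

1. *If $\mathfrak g=\mathfrak{su}(n)$, $n\ge2$, then $b(\mathfrak h)\le f(n)-1$.*
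2. *If $\mathfrak g=\mathfrak{so}(n)$, $n\ge5$, then $b(\mathfrak h)\le n-3$, except for $\mathfrak u(3)\subset\mathfrak{so}(6)$ and for $\mathfrak{spin}(7)$, $\mathfrak u(4)$, and $\mathfrak{sp}(2)\oplus\mathfrak{sp}(1)$ in $\mathfrak{so}(8)$. These have $b(\mathfrak h)=n-2$.*
3. *If $\mathfrak g=\mathfrak{sp}(n)$, $n\ge3$, then $b(\mathfrak h)\le f(n)$, except for $\mathfrak u(n)$ and $\mathfrak{so}(n)\oplus\mathfrak{sp}(1)$. These have $b(\mathfrak h)=f(n)+1$.*

*In particular, $b(\mathfrak h)\le b(\mathfrak g)$ in all three families for every $n\ge2$.*

*Proof.* See Appendix A. ∎

We will prove $m(\mathfrak g)\le b(\mathfrak g)$ by a single induction on dimension. By Lemma 2.3, only simple $\mathfrak g$ need to be considered. Any two linearly independent elements generate $\mathfrak{so}(3)$, so $m(\mathfrak{so}(3))=2$. The remaining simple algebras are covered by Theorems 3.6, 4.2, and 4.3. In their proofs we may therefore assume that
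$$m(\mathfrak h)\le b(\mathfrak h)\quad\text{for every compact }\mathfrak h\text{ with }\dim\mathfrak h<\dim\mathfrak g.\tag{H}$$

## 3. Irredundant Inputs for Systems on SO(n)

In this section, we first describe the extremal systems, then develop a procedure for selecting inputs, and finally combine the two.

### 3.1. Tree Sets

Write $u\wedge v=uv^{\mathsf T}-vu^{\mathsf T}$, so that the standard basis consists of the matrices $\Omega_{ij}=e_i\wedge e_j$. The range of a rank-two skew-symmetric matrix $x$ is called its *plane* and is denoted by $P_x$. We use the following result of [7, §3.2]: the matrices $\Omega_{ij}$ indexed by the edges of a graph generate the direct sum of the orthogonal algebras of its connected components.

**Example 3.1.** The set $\{\Omega_{12},\Omega_{23},\Omega_{34},\Omega_{34}+\Omega_{35}\}$ has the same span as a tree, so it generates $\mathfrak{so}(5)$. Removing $\Omega_{34}$ leaves matrices that annihilate $e_4-e_5$. Removing any other element leaves a proper coordinate subspace invariant. Hence mixing the two pendant edges at vertex $3$ preserves irredundance.

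**Definition 3.2** (Tree set). Let $T$ be a tree on $\{1,\dots,n\}$, $n\ge3$, and let $e_1,\dots,e_n$ be any orthonormal basis of $\mathbb R^n$. A *tree set* consists of

1. a nonzero multiple of $e_i\wedge e_j$ for each edge $ij$ neither end of which is a leaf;
2. for each non-leaf $i$, a basis of $\operatorname{span}\{e_i\wedge e_j: j\text{ is a leaf adjacent to }i\}$.

Elements of the second kind are called *pendant*.

**Lemma 3.3.** *A tree set is an irredundant generating set of $\mathfrak{so}(n)$ with $n-1$ elements. Its elements have rank two, and any two of their planes are orthogonal or meet in exactly a line. Removing one element leaves a set generating $\mathfrak{so}(U)\oplus\mathfrak{so}(U^\perp)$ for some $0\ne U\ne\mathbb R^n$, with $\dim U=1$ if the element is pendant.*

*Proof.* A tree set has the same span as $\{e_i\wedge e_j:ij\in T\}$. After one element is removed, the span is that of a forest with two components. If the element is pendant, this requires an orthonormal change of basis among the leaves at its vertex, and one component is then a single leaf. Now apply the result of [7]. The assertions about rank and planes follow from the definition. ∎

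### 3.2. Selecting Irreducible Subsets

A set $J$ of skew-Hermitian matrices splits $\mathbb F^n$ into an orthogonal sum of irreducible subspaces. Let $c(J)$ be the number of summands. It depends only on $\mathrm{Lie}(J)$ and does not increase when $J$ grows. For arbitrary matrices, $c(J)$ takes the place of the number of connected components. We call $J$ *isotypic* if all the summands are isomorphic as $\mathrm{Lie}(J)$-modules.

**Lemma 3.4.** *Let $\Gamma$ be a finite irreducible set of skew-Hermitian matrices on $\mathbb F^n$. Let $J\subseteq\Gamma$ be such that $\mathbb F^n$ is not a sum of $n$ isomorphic $J$-invariant lines. Then $\Gamma$ has an irreducible subset $\Sigma$ satisfying one of the following.*

*(a) $J\subseteq\Sigma$ and $|\Sigma|\le|J|+c(J)-1$.*

*(b) $|\Sigma|\le m(\mathfrak k)+t$, where $n=dt$ with $d,t\ge2$, and $\mathfrak k\subseteq\mathrm{Lie}(\Gamma)$ is a subalgebra acting as $t$ copies of one irreducible $d$-dimensional module.*

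*Proof.* Suppose that $K\subseteq\Gamma$ is not isotypic, and let $U$ be one of its isotypic components. Some $x\in\Gamma$ does not preserve $U$, and we claim that $c(K\cup\{x\})<c(K)$. Otherwise, the summands of an irreducible decomposition for $K\cup\{x\}$ would remain irreducible for $K$. Then $U$ would be a sum of some of them, and $x$ would preserve it.

If no subset of $\Gamma$ containing $J$ is both reducible and isotypic, repeating this step gives (a).

Otherwise, take a maximal such subset $K$, and put $\mathfrak k=\mathrm{Lie}(K)$ and $t=c(K)\ge2$. The assumption on $J$ gives $d=n/t\ge2$. Add any element of $\Gamma\setminus K$ to $K$. By maximality, the step above now applies until the set is irreducible, which takes at most $t-1$ further elements. Finally, replace $K$ by at most $m(\mathfrak k)$ of its elements that generate $\mathfrak k$. This gives (b). ∎

In case (b), $\mathfrak k$ is isomorphic to an irreducible subalgebra of $\mathfrak{so}(d)$, $\mathfrak{su}(d)$, or $\mathfrak{sp}(d)$, according to the family containing $\Gamma$.

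The next lemma shows that largest irredundant sets respect certain direct sums. It uses an exchange argument of the kind known in group theory as the replacement property.

**Lemma 3.5.** *Let $\mathfrak h=\mathfrak q\oplus\mathfrak s$ be compact, with $\mathfrak s\cong\mathfrak{so}(3)$ or $\mathfrak{so}(5)$. Every irredundant generating set $\Gamma$ of $\mathfrak h$ with $m(\mathfrak h)$ elements has a partition $A\sqcup B$ in which $A\subset\mathfrak q$ generates $\mathfrak q$ and $|B|=m(\mathfrak s)$.*

*Proof.* We first show that any nonzero member $y$ of a finite generating set of $\mathfrak s$ lies in a generating subset of size at most $m(\mathfrak s)$. This is clear for $\mathfrak{so}(3)$.

For $\mathfrak{so}(5)$, Lemma 3.3 gives $m(\mathfrak s)\ge4$. Apply Lemma 3.4 to $J=\{y\}$. Since $5$ is prime and $c(J)\le4$, we obtain an irreducible subset $\Sigma\ni y$ with at most four elements. By Lemma 2.5, every proper irreducible subalgebra of $\mathfrak{so}(5)$ has $b\le2$. Being nonabelian, it is isomorphic to $\mathfrak{so}(3)$, and it follows that each such subalgebra is maximal. So either $\Sigma$ generates $\mathfrak s$, or $y$ and two further elements do.

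Now choose $A\subseteq\Gamma$, with $|A|\le m(\mathfrak q)$, whose projection generates $\mathfrak q$. Suppose that some $y\in A$ has a nonzero $\mathfrak s$-component. We can then choose $B\ni y$, with $|B|\le m(\mathfrak s)$, whose projection generates $\mathfrak s$. Since $m(\mathfrak s)\ge2$, Lemma 2.3 gives a generating subset with fewer than $m(\mathfrak h)$ elements, a contradiction.

Hence $A\subset\mathfrak q$. For any $B$ of size at most $m(\mathfrak s)$ whose projection generates $\mathfrak s$, the same count forces $\Gamma=A\sqcup B$ and $|B|=m(\mathfrak s)$. ∎

### 3.3. Characterization of Extremal Systems in Terms of Trees

**Theorem 3.6.** *Let $n\ge5$. Then $m(\mathfrak{so}(n))=n-1$. For $n\ne8$, the irredundant generating sets with $n-1$ elements are exactly the tree sets. For $n=8$, they are exactly the images of tree sets under automorphisms of $\mathfrak{so}(8)$.*

*Proof.* In view of Lemma 3.3, it suffices to identify an arbitrary irredundant generating set $\Gamma$ with $|\Gamma|\ge n-1$.

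*Case 1: every $\mathfrak h_x$ is reducible.* Then $\Gamma$ has no proper irreducible subset. Lemma 3.4 applies to every nonempty $J\subseteq\Gamma$. By (H), Lemma 2.5, and (2.3), alternative (b) would give
$$|\Gamma|\le f(d)-1+t\le f(n)-2=n-2.$$
Therefore (a) holds:
$$|\Gamma|\le|J|+c(J)-1\qquad(\emptyset\ne J\subseteq\Gamma).\tag{3.1}$$
Since $c(\{x\})=n-\frac12\operatorname{rank}x$, taking $J=\{x\}$ shows that $|\Gamma|=n-1$ and that every element has rank two.

Call two elements adjacent if their planes are not orthogonal, and put $V_J=\sum_{x\in J}P_x$. Irreducibility implies that $\Gamma$ is connected and $V_\Gamma=\mathbb R^n$. An $x$-invariant subspace either contains $P_x$ or is orthogonal to it. Hence a nonempty connected set $J$ acts irreducibly on $V_J$ and annihilates $V_J^\perp$. This gives $c(J)=n-\dim V_J+1$, and (3.1) becomes $\dim V_J\le|J|+1$.

In particular, adjacent planes intersect. So if we enlarge $J$ to $\Gamma$ by one adjacent element at a time, each step adds at most one dimension. As $\dim V_\Gamma=|\Gamma|+1$, we conclude that
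$$\dim V_J=|J|+1\quad\text{for every nonempty connected }J\subseteq\Gamma.\tag{3.2}$$

Call a line a *junction* if it lies in at least two of the planes. Let $\mathcal I$ be the bipartite incidence graph of planes and junctions. It is connected. It is also acyclic, because the $k$ planes on a cycle would be spanned by $k$ junctions, contrary to (3.2). Thus $\mathcal I$ is a tree, and planes at distance greater than two in $\mathcal I$ are orthogonal.

Every junction has degree at least two. The path between two distinct junctions can therefore be extended by a plane at each end, and these two planes are orthogonal. Hence *distinct junctions are orthogonal*, and each plane contains one or two junctions.

If there are $p$ junctions, the planes containing two of them form the $p-1$ edges of a tree on the junctions. Each of the other $n-p$ planes has the form $P=\ell\oplus\mathbb Rw_P$, where $\ell$ is its junction and $w_P\perp\ell$. Extending the path from $P$ to another junction $\ell'$ by one plane shows that $w_P\perp\ell'$. Likewise, $w_P\perp w_Q$ when $P$ and $Q$ have different junctions.

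Since $V_\Gamma=\mathbb R^n$, the $n-p$ vectors $w_P$ form a basis of the orthogonal complement of the junctions. Choose a unit vector on each junction $\ell$, and an orthonormal basis of the span of the vectors $w_P$ attached to $\ell$. With respect to the resulting orthonormal basis, $\Gamma$ is a tree set.

*Case 2: some $\mathfrak h_x$ is irreducible.* By (2.2) and (H),
$$n-2\le|\Gamma|-1\le m(\mathfrak h_x)\le b(\mathfrak h_x).$$
So $\mathfrak h_x$ is one of the exceptions in Lemma 2.5(2), and equality holds throughout. If $n=6$, then $\mathfrak h_x=\mathfrak u(3)$, whose complement $\Lambda^2\mathbb C^3$ is an irreducible real $\mathfrak{su}(3)$-module. Lemma 2.4 and (H) give $|\Gamma|\le4$, a contradiction. Thus $n=8$ and $|\Gamma|=7$.

**Claim.** *Let $\Gamma'$ be an irredundant generating set of $\mathfrak{so}(8)$ with seven elements. Suppose that every six of them include two rank-two matrices whose planes meet in exactly a line. Then $\Gamma'$ is a tree set.*

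*Proof of Claim.* By Case 1 and the inequalities above, it suffices to show that none of the three exceptions contains such a pair. In $\mathfrak u(4)$, the planes are complex lines, so they cannot meet in exactly a real line. The weights of the other two algebras are $\frac12(\pm\alpha\pm\beta\pm\gamma)$ and $\pm\alpha\pm\beta,\ \pm\alpha\pm\gamma$, respectively. In both cases, the eigenvalues of any element can be written as $\pm i\lambda_1,\dots,\pm i\lambda_4$ with $\lambda_1+\lambda_2=\lambda_3+\lambda_4$. Hence no element has rank two. ◆

By triality [1], automorphisms of $\mathfrak{so}(8)$ carry the three exceptions to the block-diagonal subalgebras $\mathfrak{so}(k)\oplus\mathfrak{so}(8-k)$ with $k=7,6,5$. We may thus assume that $\mathfrak h_x$ has this form. The six-element set $\Gamma\setminus\{x\}$ then contains a set $A$ of $k-1$ elements generating the block $\mathfrak{so}(k)$:

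- For $k=7$, take all six elements.
- For $k=6$, take at most five elements whose projection generates $\mathfrak{so}(6)$. They generate a proper subalgebra of $\mathfrak h_x$ containing $\mathfrak{so}(6)$, hence $\mathfrak{so}(6)$ itself. One more element generates $\mathfrak h_x$, so there are exactly five.
- For $k=5$, apply Lemma 3.5 with $\mathfrak s=\mathfrak{so}(3)$.

By the cases already proved, $A$ is a tree set in $\mathbb R^k$. Any six elements of $\Gamma$ include at least $k-2$ elements of $A$. Their planes cannot be pairwise orthogonal, since $2(k-2)>k$, so two of them meet in exactly a line. The Claim completes the proof. ∎

**Corollary 3.7.** *For $n\ge5$, every controllable system (2.1) on $\mathrm{SO}(n)$ has a controllable subsystem with at most $n-1$ inputs.*

**Remark 3.8.** Both special dimensions are real exceptions. Lemma 2.3 gives $m(\mathfrak{so}(4))=4$, so the four-input example in [7, §4.2] is extremal. For $n=8$, triality turns rank-two matrices into invertible ones, and so produces extremal sets that are not tree sets.

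## 4. Irredundant Inputs on General Compact Lie Groups

We now complete the induction by treating the remaining simple algebras, and then return to the graph criterion.

### 4.1. Unitary and Symplectic Systems

Let $n\ge3$, and let $S_0$ be the space of traceless real symmetric matrices. It is an absolutely irreducible $\mathfrak{so}(n)$-module, and
$$\mathfrak{su}(n)=\mathfrak{so}(n)\oplus iS_0,\qquad \mathfrak{sp}(n)=\mathfrak{so}(n)\oplus(\operatorname{Im}\mathbb H)I\oplus(\operatorname{Im}\mathbb H\otimes S_0).\tag{4.1}$$
For orthogonal imaginary unit quaternions $q,q'$, we have
$$\mathrm{Lie}\bigl(\mathfrak{so}(n)\cup qS_0\cup q'S_0\bigr)=\mathfrak{sp}(n).\tag{4.2}$$
Indeed, let $D=\operatorname{diag}(1,-1,0,\dots,0)$. Then $[qD,q'D]=2qq'D^2$, and $D^2$ is neither scalar nor traceless. So the subalgebra contains $qq'I$ and $qq'S_0$. Permuting $q,q',qq'$ cyclically gives the rest.

**Example 4.1.** Let $\Pi=\{\Omega_{12},\dots,\Omega_{n-1,n}\}$. By (4.1) and (4.2), $\Pi\cup\{iD\}$ generates $\mathfrak{su}(n)$ and $\Pi\cup\{iD,jD\}$ generates $\mathfrak{sp}(n)$. Both sets are irredundant. Removing an edge leaves a proper coordinate subspace invariant, and removing a diagonal matrix leaves all entries in a proper subfield.

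For $n=4$, there is a larger example. With $E=\operatorname{diag}(1,1,-1,-1)$, take
$$\Omega_{12}\pm\Omega_{34},\qquad\Omega_{14}\pm\Omega_{23},\qquad iE,\qquad jE.$$
The first four matrices generate $\mathfrak{so}(4)$, so the six generate $\mathfrak{sp}(4)$. They square to $-I$, and any two commute or anticommute. Any five therefore generate a real associative algebra of dimension at most $32<36=\dim\mathfrak{sp}(4)$. Hence the set is irredundant.

**Theorem 4.2.** *We have $m(\mathfrak{su}(n))=f(n)$ for $n\ge2$, and $m(\mathfrak{sp}(n))=f(n)+1$ for $n\ge3$.*

*Proof.* The lower bounds follow from Example 4.1 and the isomorphisms $\mathfrak{su}(2)\cong\mathfrak{so}(3)$ and $\mathfrak{su}(4)\cong\mathfrak{so}(6)$. Let $\Gamma$ be an irredundant generating set.

(Unitary case): If some $\mathfrak h_x$ is irreducible, then (2.2), (H), and Lemma 2.5(1) give $|\Gamma|\le f(n)$. Otherwise, apply Lemma 3.4 to $J=\{x\}$, which is allowed because $x$ is not scalar. Alternative (a) gives $|\Gamma|\le n$, and (b) gives $|\Gamma|\le f(d)+t<f(n)$.

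(Symplectic case): Suppose that $|\Gamma|\ge f(n)+2$. We first find a set $J$ with $|J|\le2$ to which Lemma 3.4 applies. If there were none, any $x,y\in\Gamma$ would be simultaneously similar to $\alpha I,\beta I$ for imaginary quaternions $\alpha,\beta$. Then $xy+yx$ would be a real scalar, and $\operatorname{span}\Gamma$ would have a basis $z_1,\dots,z_k$ of anticommuting square roots of $-I$. These generate $\operatorname{span}\{z_i,\ z_iz_j:i\ne j\}$, a homomorphic image of $\mathfrak{so}(k+1)$. For $n\ge3$, this cannot be $\mathfrak{sp}(n)$.

Lemma 3.4 now gives an irreducible subset of size at most $n+1$ in case (a), and at most $f(d)+2+t\le f(n)+1$ in case (b). This subset is proper, so some $\mathfrak h_x$ is irreducible. By (2.2), (H), and Lemma 2.5(3), $\mathfrak h_x$ is $\mathfrak u(n)$ or $\mathfrak{so}(n)\oplus\mathfrak{sp}(1)$, and $|\Gamma|-1=m(\mathfrak h_x)$.

The complement of $\mathfrak u(n)$ is $\mathrm{Sym}^2\mathbb C^n$, which is irreducible as a real $\mathfrak{su}(n)$-module for $n\ge3$. In that case Lemma 2.4 gives $|\Gamma|\le f(n)+1$, a contradiction.

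In the other case, Lemma 3.5 gives $\Gamma=A\sqcup\{x,y,z\}$, where $A$ generates $\mathfrak{so}(n)$. The $\mathfrak{sp}(1)$-components $q_yI$ and $q_zI$ of $y$ and $z$ are linearly independent. Since $x\notin\mathfrak h_x$, the decomposition (4.1) shows that $\mathrm{Lie}(A\cup\{x\})$ contains $qS_0$ for some imaginary $q\ne0$. We may assume that $q_y$ is not parallel to $q$. Then $\mathrm{Lie}(A\cup\{x,y\})$ contains $q_yI$ and hence $[q_y,q]S_0$, where $[q_y,q]$ is nonzero and orthogonal to $q$. By (4.2), $z$ is redundant, again a contradiction. ∎

### 4.2. A Bound in Terms of the Rank

**Theorem 4.3.** *Every compact Lie algebra satisfies $m(\mathfrak g)\le b(\mathfrak g)\le2\operatorname{rank}\mathfrak g$. If $\mathfrak g$ has no exceptional ideal, then $m(\mathfrak g)=b(\mathfrak g)$.*

*Proof.* Only the upper bound for an exceptional simple algebra $\mathfrak g$ remains. Let $r$ be its rank, and suppose that an irredundant generating set has $|\Gamma|\ge2r+1$. For every $x\in\Gamma$,
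$$2r\le|\Gamma|-1\le m(\mathfrak h_x)\le b(\mathfrak h_x)\le2\operatorname{rank}\mathfrak h_x\le2r.$$
Hence $\mathfrak h_x$ is semisimple of full rank, and each of its simple ideals is exceptional or of the form $\mathfrak{so}(2k+1)$. By the Borel–de Siebenthal classification [3], the proper subalgebras with these properties are

1. $\mathfrak{so}(3)^r$ in $\mathfrak g_2,\mathfrak f_4,\mathfrak e_7,\mathfrak e_8$, and $\mathfrak{so}(5)\oplus\mathfrak{so}(3)^2$ in $\mathfrak f_4$;
2. $\mathfrak e_7\oplus\mathfrak{so}(3)$ in $\mathfrak e_8$;
3. $\mathfrak{so}(9)$ in $\mathfrak f_4$.

Join two elements of $\Gamma$ when they do not commute. This graph is connected, because each component generates a nonzero ideal. Choose $x$ so that $\Gamma\setminus\{x\}$ is still connected.

In case 1, Lemma 3.5 shows that at most $m(\mathfrak s)$ elements of $\Gamma\setminus\{x\}$ have a nonzero component in a given simple ideal $\mathfrak s$. These numbers add up to $|\Gamma|-1$, so every element lies in a single ideal. As there are at least two ideals, this contradicts connectedness.

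In case 2, the complement of $\mathfrak h_x$ is the $112$-dimensional irreducible real $\mathfrak e_7$-module [1]. Lemma 2.4 and (H) give $|\Gamma|\le15$, a contradiction.

In case 3, $\Gamma\setminus\{x\}$ is a tree set by Theorem 3.6. Let $y$ be a pendant element, so that $\Gamma\setminus\{x,y\}$ generates $\mathfrak{so}(8)$. We have
$$\mathfrak f_4=\mathfrak{so}(8)\oplus V_1\oplus V_2\oplus V_3,\qquad\mathfrak h_x=\mathfrak{so}(8)\oplus V_1,$$
where $V_1$ is the natural module and $V_2,V_3$ are the half-spin modules [1]. The algebra $\mathfrak h_y$ also occurs in the list, and it contains $\mathfrak{so}(8)$ and $x$. So $\mathfrak h_y=\mathfrak{so}(8)\oplus V_i\cong\mathfrak{so}(9)$ with $i\ne1$, and its natural module restricts to $V_i\oplus\mathbb R$.

Theorem 3.6, applied to $\mathfrak h_x$ and $\mathfrak h_y$, shows that the elements of $\Gamma\setminus\{x,y\}$ have rank two on both $V_1$ and $V_i$. However, an element of rank two on $V_1$ is invertible on each half-spin module. This contradiction completes the induction. ∎

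**Remark 4.4.** The bound $2\operatorname{rank}\mathfrak g$ is attained in every rank, by $\mathfrak{so}(2r+1)$. It fails without compactness. Given three distinct lines in $\mathbb R^2$, choose for each pair a nonzero traceless matrix preserving both lines. These three matrices generate $\mathfrak{sl}(2,\mathbb R)$ irredundantly.

### 4.3. A Converse to the Graph Criterion

**Theorem 4.5.** *Let $\mathfrak g$ be a compact simple Lie algebra with a basis $\{x_e\}$ indexed by the edges of a connected simple graph $G$ on $n$ vertices. Suppose that a subset of the basis generates $\mathfrak g$ exactly when its edges form a connected spanning subgraph. Then $G=K_n$ and $\mathfrak g\cong\mathfrak{so}(n)$. If $n\ge5$, the isomorphism can be chosen to send each $x_{ij}$ to a multiple of $\Omega_{ij}$.*

*Proof.* Spanning trees give irredundant generating sets. With $b=b(\mathfrak g)$, Theorem 4.3 therefore yields
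$$\dim\mathfrak g\le\binom n2\le\binom{b+1}2.$$
Comparing dimensions with the table of $b$, the outer inequality holds only for the orthogonal algebras and for $\mathfrak e_6$, and then with equality. So $G=K_n$, and either $\mathfrak g\cong\mathfrak{so}(n)$, or $\mathfrak g=\mathfrak e_6$ and $n=13$. In the latter case, the edges avoiding a vertex generate a proper subalgebra of dimension at least $66$. This is impossible, as proper subalgebras of $\mathfrak e_6$ have dimension at most $52$ [5, Table 2].

Let $n\ge5$. By Theorem 3.6, we can choose the isomorphism so that one spanning tree gives a tree set. Then all spanning trees do. This needs an argument only for $n=8$. After one edge is exchanged, any six of the seven matrices include five members of a tree set. Their planes cannot be pairwise orthogonal in $\mathbb R^8$, so the Claim in the proof of Theorem 3.6 applies. Any two spanning trees are linked by such exchanges.

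Any two edges lie in a common spanning tree. Hence every $x_e$ has rank two, and any two of the planes $P_e$ are orthogonal or meet in a line.

Let $\mathfrak k_v$ be the proper subalgebra generated by the edges avoiding a vertex $v$. By Lemma 3.3, applied to a spanning tree with leaf $v$, it contains some $\mathfrak{so}(U)\oplus\mathfrak{so}(U^\perp)$. The latter is maximal, because its complement $U\otimes U^\perp$ is irreducible for $n\ge5$. It thus equals $\mathfrak k_v$, and its codimension $\dim U\cdot\dim U^\perp$ is at most $n-1$. Consequently, $\mathfrak k_v$ is the annihilator of a nonzero vector $u_v$, and is spanned by the $x_e$ with $v\notin e$. Intersecting over all $v\ne i,j$ gives
$$P_{ij}=\{u_v:v\ne i,j\}^\perp.$$

A nonzero vector $z$ orthogonal to all the $u_v$ would lie in every $P_{ij}$. The whole basis would then lie in the $(n-1)$-dimensional space $z\wedge\mathbb R^n$, which is impossible. So the $u_v$ form a basis of $\mathbb R^n$, and $P_{ij}=\operatorname{span}\{w_i,w_j\}$ for the dual basis $w_1,\dots,w_n$. Planes of disjoint edges therefore meet only in zero, and must be orthogonal. It follows that the $w_i$ are pairwise orthogonal, and normalizing them finishes the proof. ∎

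For $n=3$, every basis of $\mathfrak{so}(3)$ satisfies the hypothesis. The case $n=4$ does not occur, because $\mathfrak{so}(4)$ is not simple.

## 5. Summary

In this paper, we determine the largest number of indispensable inputs of a controllable driftless right-invariant system on any compact connected Lie group without exceptional factors. On $\mathrm{SO}(n)$, $n\ge5$, this number is $n-1$, and the extremal systems are tree sets up to an automorphism. Among compact simple Lie algebras, only the orthogonal ones have a basis for which controllability is connectivity in a simple graph. For the five exceptional algebras we obtain only the upper bound of twice the rank, and their exact values are left open.

## Appendix A. Irreducible Subalgebras

We use three standard facts from representation theory [9].

**(F1)** Suppose that a compact simple algebra $\mathfrak s$ acts nontrivially and irreducibly on $\mathbb C^N$, with $N<2b(\mathfrak s)$. Then its image is conjugate to $\mathfrak{su}(N)$, $\mathfrak{so}(N)$, or $\mathfrak{sp}(N/2)$, or to one of
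$$\mathfrak g_2\subset\mathfrak{so}(7),\qquad\mathfrak{spin}(7)\subset\mathfrak{so}(8),\qquad\mathfrak{spin}(10)\subset\mathfrak{su}(16).$$
The last representation is not self-dual. This is read off from the smallest representation dimensions; see also [5, Table 3 and Lemma 3.6].

**(F2)** A faithful irreducible complex module of $\mathfrak h_1\oplus\mathfrak h_2$, with both summands nonzero and semisimple, is a tensor product $U_1\otimes U_2$ of faithful irreducible modules. If it is self-dual, so are both factors. It is then symplectic when exactly one factor is symplectic, and orthogonal otherwise.

**(F3)** If an irreducible subalgebra of $\mathfrak{so}(n)$ is reducible on $\mathbb C^n$, it is conjugate to an irreducible subalgebra of $\mathfrak u(n/2)$. If an irreducible subalgebra of $\mathfrak{sp}(n)$ is reducible on $\mathbb C^{2n}$, it is conjugate to an irreducible subalgebra of $\mathfrak u(n)$. In both families, a subalgebra that is irreducible over $\mathbb C$ is semisimple.

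*Proof of Lemma 2.5.* (1) By Schur's lemma, $\mathfrak h$ is semisimple. If it is simple, then either $b(\mathfrak h)\le n/2$ or it occurs in (F1), and each proper subalgebra listed there satisfies the bound. If it is not simple, then (F2), induction on $n$, and (2.3) give $b(\mathfrak h)\le f(a)+f(a')\le f(n)-1$, where $n=aa'$.

The center of an irreducible subalgebra of $\mathfrak u(k)$ consists of scalars. It follows that
$$b(\mathfrak h)\le f(k)\quad\text{for every proper irreducible }\mathfrak h\subset\mathfrak u(k),\ k\ge2,\tag{A.1}$$
whereas $b(\mathfrak u(k))=f(k)+1$.

(2) Suppose first that $\mathfrak h\subseteq\mathfrak u(k)$ with $n=2k$. We have $f(k)\le2k-3$ for $k\ge3$, and $f(k)+1\le2k-3$ for $k\ge5$. By (A.1), only $\mathfrak u(3)$ and $\mathfrak u(4)$ are exceptions.

By (F3), we may now assume that $\mathbb C^n$ is irreducible. If $\mathfrak h$ is simple, then (F1) leaves three possibilities: $b(\mathfrak h)\le\lfloor n/2\rfloor\le n-3$; $\mathfrak h=\mathfrak g_2$, with $b=4=n-3$; or $\mathfrak h=\mathfrak{spin}(7)$.

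If $\mathfrak h$ is not simple, write $n=aa'$ with $2\le a\le a'$ as in (F2). Then $b(\mathfrak h)\le f(a)+f(a')\le n-3$, unless $(a,a')$ is $(2,3)$ or $(2,4)$. When $a=2$, both factors are symplectic, which excludes $(2,3)$. For $(2,4)$, the algebra $\mathfrak h_2$ is irreducible and symplectic on $\mathbb C^4$, so it is $\mathfrak{su}(2)$ or $\mathfrak{sp}(2)$. The first gives $b(\mathfrak h)=4$, and the second is the remaining exception.

(3) If $\mathfrak h\subseteq\mathfrak u(n)$, use (A.1). Otherwise, $\mathbb C^{2n}$ is irreducible by (F3). If $\mathfrak h$ is simple, then $b(\mathfrak h)\le n$, since (F1) lists no proper subalgebra of symplectic type.

If $\mathfrak h$ is not simple, take $U_1$ symplectic of dimension $2p$ and $U_2$ orthogonal of dimension $q\ge3$, so that $n=pq$. Part (1) and the inequality $\operatorname{rank}\mathfrak h_1\le p$ give
$$b(\mathfrak h)\le2p+f(q)-1.$$
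For $p\ge2$, this is at most $pq=n$. For $p=1$, we have $\mathfrak h=\mathfrak{sp}(1)\oplus\mathfrak h_2$ with $\mathfrak h_2\subseteq\mathfrak{so}(n)$. If this inclusion is proper, then $b(\mathfrak h_2)\le f(n)-2$. For $n\ge5$ this follows from part (2). For $n\le4$, the only nonzero proper semisimple subalgebras are copies of $\mathfrak{so}(3)$ in $\mathfrak{so}(4)$. Hence $b(\mathfrak h)\le f(n)$ unless $\mathfrak h_2=\mathfrak{so}(n)$.

The last assertion of the lemma follows from (1)–(3), except for $\mathfrak{so}(2)$, where it is trivial, and for $\mathfrak{so}(3)$, $\mathfrak{so}(4)$, and $\mathfrak{sp}(2)$, where $b(\mathfrak h)\le2\operatorname{rank}\mathfrak g=b(\mathfrak g)$. ∎

## References

1. J. F. Adams, *Lectures on Exceptional Lie Groups*, University of Chicago Press, 1996.
2. Y. Blumenthal and U. First, *Irredundant generating sets for matrix algebras*, arXiv:2503.19387, 2025.
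3. A. Borel and J. de Siebenthal, *Les sous-groupes fermés de rang maximum des groupes de Lie clos*, Comment. Math. Helv., 23 (1949), pp. 200–221.
4. R. W. Brockett, *System theory on group manifolds and coset spaces*, SIAM J. Control, 10 (1972), pp. 265–284.
5. T. C. Burness, M. W. Liebeck, and A. Shalev, *The length and depth of compact Lie groups*, Math. Z., 294 (2020); arXiv:1805.09893.
6. P. J. Cameron and P. Cara, *Independent generating sets and geometries for symmetric groups*, J. Algebra, 258 (2002), pp. 641–650.
7. G. Cheng, W. Zhang, and J.-S. Li, *Combinatorics-based approaches to controllability characterization for bilinear systems*, arXiv:2009.03430, 2020.
8. T. Cohen and I. Vigdorovich, *On the maximal size of irredundant generating sets in Lie groups and algebraic groups*, arXiv:2603.09640, 2026.
9. W. Fulton and J. Harris, *Representation Theory: A First Course*, Springer, 1991.
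10. V. Jurdjevic and H. J. Sussmann, *Control systems on Lie groups*, J. Differential Equations, 12 (1972), pp. 313–329.
11. M. Kuranishi, *On everywhere dense imbedding of free groups in Lie groups*, Nagoya Math. J., 2 (1951), pp. 63–71.
12. T. J. Laffey, *A structure theorem for some matrix algebras*, Linear Algebra Appl., 162–164 (1992), pp. 205–215.
13. X. Wang, B. Li, J.-S. Li, I. R. Petersen, and G. Shi, *Controllability and accessibility on graphs for bilinear systems over Lie groups*, arXiv:2007.11929, 2020.
14. J. Whiston, *Maximal independent generating sets of the symmetric group*, J. Algebra, 232 (2000), pp. 255–268.
15. W. Zhang and J.-S. Li, *Analyzing controllability of bilinear systems on symmetric groups: Mapping Lie brackets to permutations*, arXiv:1708.02332, 2017.
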